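# A Short Convergence Proof for Federated Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

FedCCA (Luo et al., 2026) computes canonical subspaces by an alternating iteration in which each covariance inverse is replaced by a truncated von Neumann series. Its main theorem bounds the number of iterations needed to reach a given principal angle. We prove that bound from one telescoping identity, one Cauchy–Schwarz estimate and an induction. After whitening, truncation multiplies the exact update by a matrix close to the identity, and the resulting map narrows a cone around the target subspace. No perturbation theorem or estimate of the iterates' norms is needed. The published condition on the series order needs a correction: as printed, it makes the theorem false, which we show on three samples. We obtain the full conclusion, with explicit constants, under a condition implied by the one that the published proof actually uses.

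## 1 INTRODUCTION

Canonical Correlation Analysis (CCA) finds maximally correlated projections of two views of the same samples. For data $X\in\mathbb R^{d_x\times n}$, $Y\in\mathbb R^{d_y\times n}$ and regularizers $r_x,r_y>0$, set

$$C_{xy}:=\tfrac1nXY^\top,\qquad C_{xx}:=\tfrac1nXX^\top+r_xI,\qquad C_{yy}:=\tfrac1nYY^\top+r_yI.$$

The top $k$ canonical subspaces are determined by the leading singular vectors of $C:=C_{xx}^{-1/2}C_{xy}C_{yy}^{-1/2}$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for its singular values, padded with zeros.

Covariance inverses are expensive when the samples are spread over many clients. Luo et al. (2026) therefore replace them by von Neumann series of order $m$. The resulting alternating matrix–vector multiplication (AMVM) scheme is the iteration that FedCCA distributes. Their Theorem 1, restated as their Theorem 4, asserts that for large enough $m$ the largest principal angle satisfies $\tan\theta_T\le\varsigma$ after

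$$T=O\left(\frac{\sigma_k^2}{\sigma_k^2-\sigma_{k+1}^2}\log\frac1{\varsigma\cos\theta_0}\right)\tag{1}$$

iterations. Their argument treats the tail of the series as an additive residual, bounds it through the cross-covariance and the iterates, and converts the bound to weighted norms. The decisive step, from small residuals to contracting angles, is attributed to standard perturbation theory and is not proved there.

We keep the truncation error in multiplicative form, which makes the residual estimates unnecessary and reduces the contraction step to one inequality. The paper has three results.

- **A short proof**: *the bound (1) from first principles.* Theorem 1 has explicit constants and a condition on $m$ that involves no future iterate. Appendix A contains the whole proof.
- **The original guarantee**: *recovered as a corollary.* The condition used in the original proof implies ours and gives the per-iteration contraction claimed there (Corollary 2).
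- **A counterexample**: *the printed hypothesis must change.* The order $m$ has to depend on the target accuracy, and a condition at the last iterate alone is insufficient (Proposition 3).

## 2 RELATED WORK

**CCA solvers.** Ge et al. (2016) analyze orthogonal iteration with inexact linear solves for generalized eigenproblems and CCA. The explicit iteration count in our Theorem 1 has the same form as theirs. Xu and Li (2019) prove linear convergence for the coupled alternating least-squares updates on which AMVM is built. These works allow general inner solvers and so do not use the structure of a truncated series.

**Inexact power iterations.** The closest earlier argument is that of Hardt and Price (2014, Lemma 2.3 and Theorem 2.4). Adapting it to the whitened alternating iteration and adding a residual bound is the shortest complete route to (1) that we know in the literature. They split a vector into leading and trailing parts and bound the tangent by a quotient with a perturbed denominator. Two weighted-mean comparisons and a fourth-root estimate simplify the quotient, and a further step keeps the cosine bounded below.

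We take from them the splitting, the tolerance $\min\{\varsigma,\cos\theta_0\}$, and the device of stopping the recursion at $\varsigma$. Aguié et al. (2026) treat the accelerated method under such noise conditions and show that the conditions are tight. Kodali et al. (2025) derive a related quotient bound and describe how a fixed approximate inverse makes subspace iteration stagnate.

**Classical ingredients.** Truncated Neumann series were used as approximate inverses by Dubois et al. (1979). That multiplicative perturbations are governed by relative gaps is a principle of relative perturbation theory (Eisenstat and Ipsen, 1995). Invariant cones are standard in the study of dominated splittings; see Bochi and Gourmelon (2009).

**Our contribution.** We combine these ideas so that the residual analysis disappears and a single linear estimate replaces the quotient manipulations. None of the results above is invoked in our proofs.

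## 3 PRELIMINARIES

Norms are Euclidean or spectral unless marked otherwise. From now on, $X$ and $Y$ are the normalized matrices on which AMVM runs, written $\bar X,\bar Y$ by Luo et al. All covariances, singular values and angles refer to them. The normalization ensures that

$$A:=\frac{XX^\top}{nr_x},\qquad B:=\frac{YY^\top}{nr_y}\qquad\text{satisfy}\qquad\|A\|,\|B\|\le\alpha<1.$$

Note that $C_{xx}=r_x(I+A)$ and $C_{yy}=r_y(I+B)$.

**The AMVM iteration.** Let $P_x:=\frac1{r_x}\sum_{j=0}^m(-A)^j$ and $P_y:=\frac1{r_y}\sum_{j=0}^m(-B)^j$. Starting from $\Phi_0,\Psi_0$ with $\Phi_0^\top C_{xx}\Phi_0=\Psi_0^\top C_{yy}\Psi_0=I_k$, the scheme computes

$$\begin{aligned}\tilde\Phi_{t+1}&=P_xC_{xy}\Psi_t,&\Phi_{t+1}&=\tilde\Phi_{t+1}\big(\tilde\Phi_{t+1}^\top C_{xx}\tilde\Phi_{t+1}\big)^{-1/2},\\ \tilde\Psi_{t+1}&=P_yC_{xy}^\top\Phi_{t+1},\quad&\Psi_{t+1}&=\tilde\Psi_{t+1}\big(\tilde\Psi_{t+1}^\top C_{yy}\tilde\Psi_{t+1}\big)^{-1/2}.\end{aligned}\tag{2}$$

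**Angles and cones.** Let $U,V$ hold the top $k$ left and right singular vectors of $C$. The largest principal angles to the canonical subspaces, in the covariance inner products, are given by

$$\cos\theta_t'=\sigma_{\min}\big(U^\top C_{xx}^{1/2}\Phi_t\big),\qquad\cos\theta_t''=\sigma_{\min}\big(V^\top C_{yy}^{1/2}\Psi_t\big),\qquad\theta_t:=\max\{\theta'_t,\theta''_t\}.$$

Write $z=z_\parallel+z_\perp$, where $z_\parallel$ is the orthogonal projection onto the range of $U$ in the first view, or of $V$ in the second. In either view, define

$$K(\tau):=\{z:\|z_\perp\|\le\tau\|z_\parallel\|\}.$$

Let $\mathcal X_t,\mathcal Y_t$ be the ranges of $C_{xx}^{1/2}\Phi_t$ and $C_{yy}^{1/2}\Psi_t$. These matrices have orthonormal columns, so each cosine above is the minimum of $\|z_\parallel\|$ over unit vectors in the corresponding range. Hence

$$\tan\theta_t\le\tau\quad\Longleftrightarrow\quad\mathcal X_t\subseteq K(\tau)\ \text{ and }\ \mathcal Y_t\subseteq K(\tau).\tag{3}$$

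**The relative gap.** We assume $\sigma_k>\sigma_{k+1}$ and $\cos\theta_0>0$, as is needed for (1) to be finite. With $\gamma:=1-\sigma_{k+1}/\sigma_k\in(0,1]$,

$$\frac{\sigma_k^2-\sigma_{k+1}^2}{\sigma_k^2}=\gamma(2-\gamma)\le2\gamma.\tag{4}$$

## 4 METHOD

### 4.1 Cone contraction

**Truncation as a factor.** The sum defining $P_x$ telescopes to $(I-(-A)^{m+1})C_{xx}^{-1}$, and the first factor commutes with whitening. Each half-step of (2) is therefore an exact multiplication by $C$ or $C^\top$, followed by a matrix within $\alpha^{m+1}$ of the identity.

**Gain against loss.** The exact multiplication narrows $K(\tau)$ to $K((1-\gamma)\tau)$. The second factor costs at most $\alpha^{m+1}(1+\tau^2)$ in the inequality defining the cone. We choose $m$ so that this is at most half of the gain $\gamma\tau$ whenever $\varsigma\le\tau\le1/\cos\theta_0$.

**Theorem 1** (Convergence of AMVM). *In the setting of Section 3, let $0<\varsigma\le1/\cos\theta_0$ and suppose that*

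$$\alpha^{m+1}\le\frac\gamma4\min\{\varsigma,\cos\theta_0\}.\tag{5}$$

*Then all iterates in (2) are well defined, and*

$$\tan\theta_{t+1}\le\Big(1-\frac\gamma2\Big)\max\{\tan\theta_t,\varsigma\}\qquad\text{for all }t\ge0.\tag{6}$$

*Moreover, $\tan\theta_T\le\varsigma$ for every $T\ge\frac2\gamma\log\frac1{\varsigma\cos\theta_0}$, and in particular for every*

$$T\ge\frac{4\sigma_k^2}{\sigma_k^2-\sigma_{k+1}^2}\log\frac1{\varsigma\cos\theta_0}.\tag{7}$$

The proof is in Appendix A. The upper limit on $\varsigma$ loses nothing, because any larger target is already met at $T=0$.

The multiplicative form also improves the tolerance. An additive treatment bounds the whitened residual by $\alpha^{m+1}\sigma_1$, and the conditions of Hardt and Price then ask for $\alpha^{m+1}\le\frac{\sigma_k}{\sigma_1}\cdot\frac\gamma5\min\{\varsigma,\cos\theta_0\}$. Condition (5) has no factor $\sigma_k/\sigma_1$.

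### 4.2 Recovering the original guarantee

**The condition used in the original proof.** In step (iii) of their Appendix D, Luo et al. require, for $t=0,\dots,T-1$,

$$\frac{\alpha^{m+2}}{1-\alpha}\,L_t\le\frac{\sigma_k^2-\sigma_{k+1}^2}{12}\min\{\sin\theta_t,\cos\theta_t\},\tag{8}$$

where

$$L_t:=\max\Big\{\sqrt{\lambda_{\max}(C_{xx})\tfrac{r_y}{r_x}}\,\|\Psi_t\|,\ \sqrt{\lambda_{\max}(C_{yy})\tfrac{r_x}{r_y}}\,\|\Phi_t\|\Big\}.$$

**The printed condition.** They then replace $t$ by $T$ and solve for $m$. The inequality printed in their Theorem 1 is equivalent to

$$\alpha^{-(m+2)}\ge\frac{\sigma_k^2-\sigma_{k+1}^2}{12(1-\alpha)}\cdot\frac{\min\{\sqrt{\lambda_{\max}(C_{xx})},\sqrt{\lambda_{\max}(C_{yy})}\}\,\max\{\sin\theta_T,\cos\theta_T\}}{\max\{\sqrt{r_y/r_x}\,\|\Phi_T\|_F,\ \sqrt{r_x/r_y}\,\|\Psi_T\|_F\}}.\tag{9}$$

Their Theorem 4 interchanges $\Phi_T$ and $\Psi_T$. Neither version is a rearrangement of (8). Among other changes, the dependence on the gap is inverted, and the minimum of sine and cosine has become a maximum. Section 5 shows that (9) does not imply convergence, so we take (8) as the intended hypothesis.

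**Corollary 2** (The original guarantee). *The contraction*

$$\tan\theta_{t+1}\le\Big(1-\frac14\cdot\frac{\sigma_k^2-\sigma_{k+1}^2}{\sigma_k^2}\Big)\tan\theta_t\tag{10}$$

*holds at every index $t$ at which (8) holds. If (8) holds just at the two indices $0$ and $T$, then (10) holds for all $t<T$. Consequently, if $T$ satisfies (7), and (8) holds either for all $t<T$ or for $t\in\{0,T\}$, then $\tan\theta_T\le\varsigma$.*

This is the conclusion of Theorems 1 and 4 of Luo et al., with their unspecified constant equal to $1/4$. Appendix B derives it by comparing (8) with (5).

## 5 A COUNTEREXAMPLE

**Data.** Take $n=3$, $k=1$, $r_x=r_y=4$, $\alpha=1/2$, and

$$X=\begin{pmatrix}1&1&1\\1&0&-1\end{pmatrix},\qquad Y=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix}.$$

The largest column norm is $\sqrt2=\sqrt{\alpha r_x}$. The normalization factor of Luo et al. therefore equals $1$, and the raw and normalized problems coincide.

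**Proposition 3.** *For these data, $\sigma_1>\sigma_2>0$ and the following hold.*

*(a) Condition (9) is satisfied for every $m\ge0$, every $T$ and every initialization.*

*(b) For every $m$ and every initialization, $\theta_t''$ tends to a positive limit. For some initialization with $\cos\theta_0>0$, it is constant.*

*(c) For every sufficiently large $m$ there is $c>0$ such that, for all large $T$, some initialization has $\cos\theta_0\ge c$, satisfies (8) at $t=T$, and gives $\tan\theta_T\ge1$.*

**Consequences.** Parts (a) and (b) refute the printed statement. Part (b) also shows that any valid threshold for $m$ must grow without bound as $\varsigma\to0$. Part (c) shows that even (8) is insufficient when imposed only at the last iterate, so the index $0$ cannot be dropped from Corollary 2. The verification is in Appendix C.

## 6 CONCLUSION

The convergence of AMVM follows from one fact: each whitened half-step narrows a cone around the canonical subspace. This gives the iteration bound of Luo et al. for every $k$ and every initialization with $\cos\theta_0>0$. The required series order is logarithmic in $1/\gamma$, $1/\varsigma$ and $1/\cos\theta_0$.

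**Limitations.** We prove the theorem with a corrected condition on $m$, since the printed version is false. The analysis concerns the noiseless iteration in exact arithmetic. The separate results of Luo et al. on differential privacy are not examined here.

## A Proof of Convergence (Theorem 1)

*Proof.* Put $\delta:=\alpha^{m+1}<1$ and $q:=1-\gamma/2$.

**(i) Telescoping.** Let $E_x:=(-A)^{m+1}$ and $E_y:=(-B)^{m+1}$, both of norm at most $\delta$. Then

$$P_xC_{xx}=\sum_{j=0}^m(-A)^j(I+A)=I-E_x,$$

and $E_x$ commutes with $C_{xx}^{1/2}$. The same holds in the second view, so (2) gives

$$C_{xx}^{1/2}\tilde\Phi_{t+1}=(I-E_x)C\cdot C_{yy}^{1/2}\Psi_t,\qquad C_{yy}^{1/2}\tilde\Psi_{t+1}=(I-E_y)C^\top\cdot C_{xx}^{1/2}\Phi_{t+1}.\tag{11}$$

**(ii) A half-step narrows the cone.** Let $\varsigma\le\tau\le1/\cos\theta_0$. We claim that $(I-E_x)C$ and $(I-E_y)C^\top$ map nonzero vectors of $K(\tau)$ to nonzero vectors of $K(q\tau)$. By symmetry, it is enough to treat the first map.

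Take $0\ne z\in K(\tau)$, and put $w:=Cz$ and $e:=E_xw$, so that the image of $z$ is $w-e$. The singular value decomposition gives $\|w_\parallel\|\ge\sigma_k\|z_\parallel\|>0$ and $\|w_\perp\|\le\sigma_{k+1}\|z_\perp\|$. Scale $z$ so that $\|w_\parallel\|=1$. Then

$$\|w_\perp\|\le(1-\gamma)\tau,\qquad\|e\|\le\delta\|w\|\le\delta\sqrt{1+\tau^2},$$

and $w-e\neq0$ because $\delta<1$. By the triangle and Cauchy–Schwarz inequalities,

$$\|(w-e)_\perp\|-q\tau\|(w-e)_\parallel\|\ \le\ -\frac{\gamma\tau}2+\|e_\perp\|+\tau\|e_\parallel\|\ \le\ -\frac{\gamma\tau}2+\delta(1+\tau^2)\ \le\ 0.$$

The last step holds because (5) bounds each of $\delta$ and $\delta\tau^2$ by $\gamma\tau/4$.

**(iii) Induction.** Let $\tau_t:=\max\{\tan\theta_t,\varsigma\}$ and suppose that $\tau_t\le1/\cos\theta_0$, as is true for $t=0$. By (3), $\mathcal Y_t\subseteq K(\tau_t)$. Apply (ii) with $\tau=\tau_t$ to the two maps in (11) in turn. Both $\tilde\Phi_{t+1}$ and $\tilde\Psi_{t+1}$ have rank $k$, so their normalizations exist and preserve their ranges, and $\mathcal X_{t+1},\mathcal Y_{t+1}\subseteq K(q\tau_t)$.

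This proves (6). It also gives $\tau_{t+1}\le\max\{q\tau_t,\varsigma\}\le\tau_t$, so the induction continues. Hence

$$\tan\theta_T\le\max\{e^{-\gamma T/2}/\cos\theta_0,\ \varsigma\},$$

which equals $\varsigma$ once $T\ge\frac2\gamma\log\frac1{\varsigma\cos\theta_0}$. The bound (7) follows from (4). □

## B Proof of the Original Guarantee (Corollary 2)

*Proof.* **(i) Comparing the conditions.** The constraint $\Phi_t^\top C_{xx}\Phi_t=I$ gives $\lambda_{\max}(C_{xx})\|\Phi_t\|^2\ge1$, and likewise for $\Psi_t$. The two entries defining $L_t$ thus have product at least $1$, so $L_t\ge1$. Also,

$$\sigma_k\le\|C\|\le\frac{\|X\|\|Y\|}{n\sqrt{r_xr_y}}=\sqrt{\|A\|\|B\|}\le\alpha,$$

so $\sigma_k^2-\sigma_{k+1}^2\le2\gamma\alpha^2$ by (4). Therefore (8) at index $t$ implies

$$0<\alpha^{m+1}\le\frac\gamma4\min\{\sin\theta_t,\cos\theta_t\}.\tag{12}$$

**(ii) One index.** By (12), Theorem 1 applies to the iteration restarted at time $t$ with target $\sin\theta_t$. Then (6) reads $\tan\theta_{t+1}\le(1-\gamma/2)\tan\theta_t$, and (4) gives (10).

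**(iii) Two endpoints.** By (12) at $0$ and $T$, Theorem 1 applies with target $\sin\theta_T>0$. If $\tan\theta_t\le\sin\theta_T$ for some $t<T$, then iterating (6) would give $\tan\theta_T<\sin\theta_T$, which is impossible. So the maximum in (6) equals $\tan\theta_t$ for every $t<T$, and (10) follows.

In either case, iterating (10) from $\tan\theta_0\le1/\cos\theta_0$ proves the last assertion. □

## C Verification of the Counterexample (Proposition 3)

*Proof.* Here $A=\operatorname{diag}(\frac14,\frac16)$, $B=\frac1{12}I$, and

$$C_{xx}=\operatorname{diag}\big(5,\tfrac{14}3\big),\qquad C_{yy}=\tfrac{13}3I,\qquad C_{xy}=\tfrac13\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$

Both $C_{yy}$ and $P_y$ are positive multiples of $I$. Thus $\theta''_t$ is the Euclidean angle between the lines spanned by $\Psi_t$ and $V$. Direct multiplication gives $C^\top C\propto M(s_*)$ and $\Psi_{t+1}\propto M(s_m)\Psi_t$, with positive factors, where

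$$M(s):=\begin{pmatrix}1+s&1\\1&1\end{pmatrix},\qquad s_*:=\frac{15}{14},\qquad s_m:=s_*\,\frac{1-(-1/6)^{m+1}}{1-(-1/4)^{m+1}}\ne s_*.$$

For $s>0$, the matrix $M(s)$ is positive definite with distinct eigenvalues, so $\sigma_1>\sigma_2>0$.

A common eigenvector of $M(s_m)$ and $M(s_*)$ would be an eigenvector of their difference, and hence a coordinate vector. No coordinate vector is an eigenvector of $M(s)$. Consequently, *no eigenvector of $M(s_m)$ is parallel or orthogonal to $V$.*

**(a) The printed condition.** Both largest covariance eigenvalues are at most $5$. Moreover, $\|\Phi_T\|_F\ge1/\sqrt5$ and $\sigma_1\le\alpha<1$. The right side of (9) is therefore at most $5/6$, while the left side is at least $4$.

**(b) The limit.** The power iteration $\Psi_{t+1}\propto M(s_m)\Psi_t$ converges to an eigenvector of $M(s_m)$, which is not parallel to $V$. If $\Psi_0$ is itself an eigenvector and $\Phi_0=C_{xx}^{-1/2}U$, then $\theta''_t=\theta_0\in(0,\pi/2)$ for all $t$.

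**(c) The last iterate.** Fix $\psi$ at angle $\pi/4$ from $V$, with $\psi^\top C_{yy}\psi=1$. For $T\ge1$, start from $\Psi_0\propto M(s_m)^{-T}\psi$ and $\Phi_0=C_{xx}^{-1/2}U$. Then $\Psi_T=\psi$ and $C_{xx}^{1/2}\Phi_T\propto(C^\top)^{-1}\psi$. The latter vector has $U$-component $V^\top\psi/\sigma_1\ne0$.

Hence $\theta_T\in[\pi/4,\pi/2)$, and neither $\theta_T$ nor $L_T$ depends on $m$ or $T$. It follows that $\tan\theta_T\ge1$ and that (8) holds at $t=T$ for all sufficiently large $m$, uniformly in $T$.

Fix such an $m$. As $T\to\infty$, the starting vector $\Psi_0$ tends to an eigenvector of $M(s_m)$, which is not orthogonal to $V$. Therefore $\cos\theta_0$ tends to a positive limit. □
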